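\documentclass[a4paper]{amsart}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\nO}[1]{\|#1\|_{\Omega}}
\newcommand{\nD}[1]{\|#1\|_{D}}
\newcommand{\nE}[1]{\|#1\|_{\beta}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\na{\nabla}
\def\pa{\partial}
\def\lam{\lambda}
\def\Lam{\varLambda}
\def\Om{\Omega}
\def\dx{\,\mathrm{d}x}
\def\ds{\,\mathrm{d}s}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[Deep Nitsche Method: A Short Proof]{Deep Nitsche Method: The Error Estimate from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the energy error estimate of Liao and Ming for the Deep Nitsche Method. Up to a constant, Nitsche's energy is the difference of two squared seminorms of the error, and the estimate follows from the triangle inequality for these seminorms. The proof covers numerical integration and inexact minimization, and it lowers the threshold for the penalty parameter by a factor of eight, to its sharp value. Two hypotheses are taken in the form in which the original proof uses them; examples show that the estimate is false if either is read literally.
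\end{abstract}

\subjclass[2020]{65N30, 65N15, 35J25}
\keywords{Deep Nitsche Method, nonlinear trial set, energy error estimate, inverse trace inequality.}
\maketitle

\section{Introduction}
The Deep Ritz Method~\cite{EYu} solves an elliptic problem by minimizing its energy over a set of neural networks. Dirichlet data are hard to build into a network, so they are often imposed through boundary terms in the energy. A pure penalty term keeps the energy coercive on $H^1$. The excess energy is then a squared distance, which gives a C\'ea lemma on an arbitrary trial set; see {\sc M\"uller and Zeinhofer}~\cite[Proposition 4]{MZ}. The price is a consistency error.

The energy of {\sc Nitsche}~\cite{Nitsche} removes this error by adding an indefinite boundary term; we refer to~\cite{Stenberg} for its relation to stabilized multiplier methods. On a linear trial space, the usual analysis combines discrete coercivity, continuity and Galerkin orthogonality~\cite{BET}. The last of these is not available on a set of networks.

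{\sc Liao and Ming}~\cite{LM} introduced the Deep Nitsche Method and bounded its error on a nonlinear trial set, both for exact and for numerical integration~\cite[Theorems 2.3 and 2.4]{LM}. Theirs is the only earlier proof of these theorems that we know. It estimates the indefinite term by the Cauchy--Schwarz inequality, bounds the energy of the error from below and from above, and absorbs the mixed products by three applications of Young's inequality with suitable weights.

In this work we avoid estimating the indefinite term. Completing the square turns the energy of the error into $P^2-N^2$, where $P$ and $N$ are seminorms. If $E$ denotes the approximation error, then minimality and the inverse trace inequality give, in one line each,
\[
P\le N+E\qquad\text{and}\qquad N\le\theta P+E\quad\text{with }\theta<1.
\]
Substituting one into the other proves the estimate. No mixed product occurs and no weight has to be chosen.

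Several ingredients are known. Expressing the energy through the error goes back to~\cite{Nitsche} and is~\cite[Lemma 2.1]{LM}; we prove it again below. The splitting of the flux of the error by a comparison function is also used in~\cite{LM}. The completed square belongs to the augmented Lagrangian view of Nitsche's method that is familiar from contact problems~\cite{CH,BHL}, and it is displayed for the Dirichlet problem in~\cite[\S 2]{GHKV}. For linear spaces, our threshold for the penalty parameter is the classical one~\cite[\S 2.6]{BET}. Our contribution is the reduction of the error analysis to the two linear inequalities above.

One point about the statement must be made at the outset. The proof in~\cite{LM} applies the inverse trace inequality to a \emph{difference} of two trial functions, and it uses \emph{one} trial function in two approximation bounds. The printed hypotheses say less on both counts, and read literally they do not imply the estimate. We assume what that proof uses and nothing more, and we recover all its conclusions, including the explicit constant in the integration error.

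The complete proof is in \S~\ref{sec:proof}. We compare the hypotheses with the printed ones in \S~\ref{sec:dnm}, show by examples in \S~\ref{sec:ex} that they are needed, and summarize in \S~\ref{sec:end}.

\section{Nitsche's Variational Formulation}\label{sec:proof}
Let $\Om\subset\R^d$ be a bounded domain whose boundary is divided into $\Gamma_D$ and $\Gamma_N$, and let $u$ solve
\[
-\na\cdot(A\na u)=f\ \text{ in }\Om,\qquad u=g_D\ \text{ on }\Gamma_D,\qquad\pa_\nu u=g_N\ \text{ on }\Gamma_N.
\]
The matrix $A(x)$ is symmetric with eigenvalues in $[\lam,\Lam]$, where $\lam>0$, and $\pa_\nu w$ is the outer normal component of $A\na w$. We write $\nO{\cdot}$ and $\nD{\cdot}$ for the norms of $L^2(\Om)$ and $L^2(\Gamma_D)$, $\ip{\cdot}{\cdot}$ for the inner product of the latter, and $a(v,w)=\int_\Om A\na v\cdot\na w\dx$.

The trial set $\Hn\subset H^2(\Om)$ is arbitrary. As in~\cite{LM}, the problem is understood to be regular enough that $u$, the trial functions and their gradients have $L^2$ traces, that $\abs{\pa_\nu w}\le\Lam\abs{\na w}$ on the boundary, and that Green's formula holds:
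\begin{equation}\label{eq:green}
\int_\Om fv\dx+\int_{\Gamma_N}g_Nv\ds=a(u,v)-\ip{v}{\pa_\nu u}\qquad\text{for all }v\in\Hn.
\end{equation}
It suffices, for instance, that $\Om$ and $A$ be Lipschitz and $u\in H^2(\Om)$.

Given $\beta>0$, the method seeks a minimizer $u_n\in\Hn$ of
\begin{align*}
I[v]&=\frac12a(v,v)+\frac\beta2\nD{g_D-v}^2+\ip{g_D-v}{\pa_\nu v}\\
&\quad-\int_\Om fv\dx-\int_{\Gamma_N}g_Nv\ds-\frac\beta2\nD{g_D}^2.
\end{align*}
The error is measured by $\nE{w}:=\nO{\na w}+\sqrt\beta\,\nD{w}$. We define
\[
P(w):=\Bigl(a(w,w)+\frac1\beta\nD{\beta w-\pa_\nu w}^2\Bigr)^{1/2},\qquad
N(w):=\frac1{\sqrt\beta}\nD{\pa_\nu w}.
\]
Each is the $L^2$ norm of a linear function of $w$, hence a seminorm.

\begin{lemma}\label{lem:id}
There is a number $c$ such that, for all $v\in\Hn$,
\[
2I[v]=P(u-v)^2-N(u-v)^2+c.
\]
\end{lemma}

\begin{proof}
Put $w=u-v$. We insert~\eqref{eq:green} and $g_D=u$ into $I[v]$, and then substitute $v=u-w$:
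\begin{align*}
2I[v]&=a(v,v)-2a(u,v)+\beta\nD{w}^2+2\ip{w}{\pa_\nu v}+2\ip{v}{\pa_\nu u}-\beta\nD{u}^2\\
&=a(w,w)+\beta\nD{w}^2-2\ip{w}{\pa_\nu w}+c,
\end{align*}
where $c=-a(u,u)+2\ip{u}{\pa_\nu u}-\beta\nD{u}^2$. The terms in $w$ add up to $P(w)^2-N(w)^2$.
\end{proof}

We assume the \emph{inverse trace inequality}: for some $\gamma>0$,
\begin{equation}\label{eq:inv}
\nD{\na z}\le\gamma\nO{\na z}\qquad\text{for all }z=v-w\text{ with }v,w\in\Hn.
\end{equation}
Since $\sqrt\lam\,\nO{\na z}\le P(z)$, every such $z$ satisfies
\begin{equation}\label{eq:theta}
N(z)\le\theta P(z),\qquad\theta:=\Lam\gamma/\sqrt{\lam\beta}.
\end{equation}
The approximation error of $v\in\Hn$ is
\[
E(v):=\sqrt\Lam\,\nO{\na(u-v)}+\sqrt\beta\,\nD{u-v}+\frac{2\Lam}{\sqrt\beta}\nD{\na(u-v)}.
\]
The triangle inequality in $L^2(\Gamma_D)$ relates these quantities to $P$ and $N$:
\begin{equation}\label{eq:cmp}
P(u-v)+N(u-v)\le E(v),\qquad\nE{w}\le(1+1/\sqrt\lam)P(w)+N(w).
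\end{equation}

\begin{theorem}\label{thm:1}
Assume~\eqref{eq:inv} and $\beta>\Lam^2\gamma^2/\lam$, that is, $\theta<1$. Then every minimizer $u_n$ of $I$ over $\Hn$ satisfies
\[
\nE{u-u_n}\le C_\theta\inf_{v\in\Hn}E(v),\qquad C_\theta:=\frac{4+2/\sqrt\lam}{1-\theta}.
\]
\end{theorem}

This contains~\cite[Theorem 2.3]{LM}, where $\beta>8\Lam^2\gamma^2/\lam$. In that range $\theta<1/2$, so with $C:=(8+4/\sqrt\lam)\max(1,2\Lam)$ we have, term by term,
\begin{equation}\label{eq:LM10}
\begin{aligned}
C_\theta E(v)\le C\Bigl(&\bigl(1/\gamma+1/\sqrt\beta\bigr)\bigl(\nD{\na(u-v)}+\gamma\nO{\na(u-v)}\bigr)\\
&+\sqrt\beta\,\nD{u-v}\Bigr).
\end{aligned}
\end{equation}
Taking the infimum gives~\cite[(10)]{LM}. In particular, suppose that the bounds
\begin{equation}\label{eq:app}
\nD{\na(u-v)}+\gamma\nO{\na(u-v)}\le\delta,\qquad\nD{u-v}\le\delta_1
\end{equation}
hold for some $v\in\Hn$, or in the limit along some sequence in $\Hn$. Then we obtain~\cite[(9)]{LM}:
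\begin{equation}\label{eq:LM9}
\nO{\na(u-u_n)}+\sqrt\beta\,\nD{u-u_n}\le C\bigl(\delta/\gamma+\delta/\sqrt\beta+\sqrt\beta\,\delta_1\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Fix $v\in\Hn$ and put $e=u-u_n$, $r=u-v$ and $E=E(v)$. We apply~\eqref{eq:theta} to $e-r=v-u_n$ and use~\eqref{eq:cmp}:
\begin{equation}\label{eq:N}
N(e)\le N(r)+\theta P(e-r)\le\theta P(e)+E.
\end{equation}
Since $I[u_n]\le I[v]$, Lemma~\ref{lem:id} gives $P(e)^2\le N(e)^2+P(r)^2$. Therefore
\[
P(e)\le N(e)+E\le\theta P(e)+2E,
\]
that is, $P(e)\le2E/(1-\theta)$. By~\eqref{eq:cmp} and~\eqref{eq:N},
\begin{equation}\label{eq:last}
\nE{e}\le(1+\theta+1/\sqrt\lam)P(e)+E,
\end{equation}
and the right-hand side is at most $C_\theta E$.
\end{proof}

We next let $I^\ast$ be any real-valued functional on $\Hn$, such as a Monte Carlo approximation of $I$. We also allow inexact minimization, so that the infimum need not be attained.

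\begin{theorem}\label{thm:2}
Assume~\eqref{eq:inv} and $\theta<1$. If $u_n^\ast\in\Hn$ and $I^\ast[u_n^\ast]\le\inf_{\Hn}I^\ast+\epsilon$ with $\epsilon\ge0$, then
\begin{align*}
\nE{u-u_n^\ast}&\le\inf_{v\in\Hn}\Bigl(C_\theta E(v)+K_\theta\abs{I^\ast[v]-I[v]}^{1/2}\Bigr)\\
&\quad+K_\theta\abs{I^\ast[u_n^\ast]-I[u_n^\ast]}^{1/2}+K_\theta\sqrt\epsilon,
\end{align*}
where $K_\theta:=(1+\theta+1/\sqrt\lam)\sqrt{2/(1-\theta^2)}$.
\end{theorem}

If $\beta>8\Lam^2\gamma^2/\lam$, then $1+\theta<\sqrt2$ and $2/(1-\theta^2)<4$, so that $K_\theta<2(1/\sqrt\lam+\sqrt2)$. In view of~\eqref{eq:LM10} and $C\ge1$, the case $\epsilon=0$ gives~\cite[Theorem 2.4]{LM} with the explicit constant stated there.

\begin{proof}
Fix $v\in\Hn$, keep $r$ and $E$ as above, and put $e=u-u_n^\ast$. The inequalities~\eqref{eq:N} and~\eqref{eq:last} did not use minimality, so they still hold. Moreover,
\[
I[u_n^\ast]-I[v]\le\eta:=\abs{I^\ast[v]-I[v]}+\abs{I^\ast[u_n^\ast]-I[u_n^\ast]}+\epsilon,
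\]
and Lemma~\ref{lem:id} gives $P(e)^2\le N(e)^2+2\eta+P(r)^2$. Define $M\ge0$ by $M^2=(\theta M)^2+2\eta$. If $P(e)>M$, then~\eqref{eq:N} and the triangle inequality in $\R^2$ give
\[
P(e)\le\sqrt{(\theta P(e)+E)^2+2\eta}+E\le M+\theta\bigl(P(e)-M\bigr)+2E.
\]
Hence $P(e)\le M+2E/(1-\theta)$, which is also true if $P(e)\le M$. Now~\eqref{eq:last} yields $\nE{e}\le C_\theta E+K_\theta\sqrt\eta$. We bound $\sqrt\eta$ by the sum of the square roots of its three terms and take the infimum over $v$.
\end{proof}

\section{Deep Nitsche Method}\label{sec:dnm}
In the Deep Nitsche Method, $\Hn$ consists of networks. The model case in~\cite{LM} is the two-layer class with activation $\sigma$,
\begin{equation}\label{eq:net}
\Hn=\Bigl\{\,\sum_{i=1}^n\alpha_i\sigma(b_i\cdot x+c_i)\Bigm|\alpha_i,c_i\in\R,\ b_i\in\R^d\Bigr\}.
\end{equation}
Our hypotheses differ from the printed ones in three places.
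\begin{enumerate}
\item The inverse trace inequality~\cite[(7)]{LM} is printed as
\begin{equation}\label{eq:printed}
\|\na v\|_{L^2(\pa\Om)}\le\gamma\nO{\na v}\qquad\text{for all }v\in\Hn,
\end{equation}
but the first step of the proof of~\cite[Theorem 2.3]{LM} applies it to $v-u_n$, as in~\eqref{eq:inv}. For a linear space, \eqref{eq:printed} implies~\eqref{eq:inv}. For the class~\eqref{eq:net}, the differences form $\mathcal{H}_{2n}$, so~\eqref{eq:inv} follows from~\eqref{eq:printed} at twice the width.
\item In~\cite[(8)]{LM}, the numbers $\delta$ and $\delta_1$ bound two separate infima, with boundary norms over $\pa\Om$. The proof there uses both bounds for the same $v$, as in~\eqref{eq:app}. This point concerns only~\eqref{eq:LM9}, and not the estimates~\cite[(10), (12)]{LM}.
\item The statement of~\cite[Theorem 2.4]{LM} does not repeat the lower bound on $\beta$, which its proof inherits from~\cite[Theorem 2.3]{LM}.
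\end{enumerate}

Our argument also shows what remains true under~\eqref{eq:printed} alone. Applying~\eqref{eq:printed} to $u-e\in\Hn$, we may replace~\eqref{eq:N} by
\[
N(e)\le N(u)+N(u-e)\le\theta P(e)+F,\qquad F:=\frac{\Lam}{\sqrt\beta}\bigl(\nD{\na u}+\gamma\nO{\na u}\bigr).
\]
Assumption~\eqref{eq:inv} was used only in~\eqref{eq:N}, so both theorems then hold with $E(v)+F$ in place of $E(v)$.

\section{Examples}\label{sec:ex}
The following examples correspond to the three points of \S~\ref{sec:dnm}; the proofs above do not depend on them. In each, $d=2$, the matrix $A$ is the identity, $I^\ast=I$, and the data are those of the given $u$.

\subsection{Differences are needed}\label{ex:1}
Let $\Om=(0,1)^2$, $\Gamma_D=\{0,1\}\times(0,1)$ and $u=x_1$. Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=0$, $\varphi'(0)=-1/2$ and $\abs{\varphi'}\le1/2$, and set $\sigma(t)=t+\varphi(t-2)$. Since $1/2\le\sigma'\le3/2$, the class $\mathcal{H}_1$ of~\eqref{eq:net} satisfies~\eqref{eq:printed} with $\gamma=6$. It contains $u=\sigma(x_1)$ and, for $k\ge1$,
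\[
v_k=\frac1k\sigma(kx_1+2)=u+w,\qquad w=\frac{2+\varphi(kx_1)}{k}.
\]
Here $\nO{\na w}^2\le1/(4k)$ and $w=2/k$ on $\Gamma_D$. The flux $\pa_\nu w$ equals $1/2$ on $x_1=0$ and vanishes on $x_1=1$. Given any $\beta>0$, take $k=5\beta+1$. By Lemma~\ref{lem:id},
\[
2I[v_k]-2I[u]=\nO{\na w}^2-2\ip{w}{\pa_\nu w}+\beta\nD{w}^2\le\frac1{4k}-\frac2k+\frac{8\beta}{k^2}<0.
\]
Thus the exact solution is a trial function but is not a minimizer. To ensure that a minimizer $u_n$ exists, confine the weights to a compact set containing those of $u$ and $v_k$. Then $\nE{u-u_n}>0$, whereas the right-hand sides of~\cite[(9), (10), (12)]{LM} all vanish. So~\eqref{eq:printed} cannot replace~\eqref{eq:inv}, however large $\beta$ is.

\subsection{A common approximant is needed}
Let $\Om$ be the unit disc, $\Gamma_D$ a half circle, $\sigma(t)=t^2$ and $u=1+\abs{x}^2$. The class $\mathcal{H}_2$ consists of the quadratic forms of rank at most two in $(x_1,x_2,1)$. It is a closed subset of the space $\mathbb{P}_2$ of polynomials of degree at most two, and it does not contain $u$, which has rank three. By finite dimensionality, \eqref{eq:inv} and~\eqref{eq:printed} hold on all of $\mathbb{P}_2$ with some $\gamma$. For $\theta<1$, the form $P^2-N^2\ge(1-\theta^2)P^2$ is positive definite on $\mathbb{P}_2$. Hence a minimizer $u_n\in\mathcal{H}_2$ exists, and $u_n\ne u$.

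However, the trial function $\abs{x}^2$ has the same gradient as $u$, and the trial function $2$ has the same boundary values. Separate infima would therefore allow $\delta=\delta_1=0$, and~\eqref{eq:LM9} would fail.

\subsection{The threshold is sharp}
Take $\Om$ and $\Gamma_D$ as in \S~\ref{ex:1}, $u=0$, and the trial set $\{t(x_1-1/2)\mid t\in\R\}$. Then~\eqref{eq:inv} holds with $\gamma^2=2$, and
\[
2I[t(x_1-1/2)]=t^2(\beta/2-1).
\]
At $\beta=2=\Lam^2\gamma^2/\lam$, every trial function is a minimizer, although $E(0)=0$. So no bound of the form in Theorem~\ref{thm:1} holds in general at $\theta=1$.

\section{Conclusion}\label{sec:end}
We have derived the error estimates of Liao and Ming by writing Nitsche's energy as a difference of two squared seminorms. The argument has two features.
\begin{enumerate}
\item After one integration by parts, it combines minimality and the inverse trace inequality by the triangle inequality alone.
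\item It has explicit constants, holds in the whole range $\beta>\Lam^2\gamma^2/\lam$, and treats the errors of integration and of optimization together.
\end{enumerate}
As in~\cite{LM}, the inverse trace inequality remains an assumption. It is not available for general networks~\cite[\S 4.2]{GLT}, and \S~\ref{ex:1} shows that any verification for a particular architecture must address differences of networks.

\end{document}
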